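# How Much Temporal Replication Alone Reveals About Absolute Abundance in Presence-Only Poisson Point Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-year presence-only data are often modeled by a logistically thinned Poisson point process, with one ecological and one observation intercept per year. Simulations suggest that separating the two requires partial pooling. We ask whether abundance *averaged over the years* can be estimated without pooling, and how fast. Each of $T$ years has a bounded expected number of records, and all slopes are unknown. We first show that pairs of records eliminate both intercepts exactly, so that the slopes and a weighted mean of absolute abundance are estimable with mean squared error $O(1/T)$. For the unweighted mean, the minimax mean squared error is $T^{-\gamma+o(1)}$, where $\gamma\in(0,1)$ is an explicit ratio of elliptic integrals. If effort ranges continuously down to zero and each year's peak observation probability is only known to be at least $q$, then $\gamma=\frac2\pi\arcsin\sqrt q$. Treating the observation intercepts as a sample from an unknown law leaves this exponent unchanged. Gaussian pooling restores the rate $1/T$, but every power rate is lost if normality is only approximate. The same happens if normality is exact but the two intercepts may be dependent. In that case the minimax risk is $\exp\{-(4/\sigma^2+o(1))(\log\log T)^2\}$, where $\sigma^2$ is the random-effect variance.

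**Keywords:** Incidental parameters; Minimax rate; Opportunistic data; Partial pooling.

## 1 Introduction

Managing a population often requires knowing how many individuals there are, and for many species the only data are opportunistic records. A year with few records may have had few animals or few observers. It is not obvious that a long series of such years is any less ambiguous than a single one.

Presence-only records are commonly described by a Poisson point process (Warton and Shepherd 2010), thinned by an observation probability (Fithian and Hastie 2013, Dorazio 2014). With logistic thinning, absolute abundance is identified through the curvature of the link, as in single-visit count models (Sólymos et al. 2012). Mottier et al. (2026) studied this model with shared slopes and yearly intercepts. They proved identifiability for a constant intensity and a thinning covariate with at least four values. In their simulations, unconstrained intercepts remained poorly estimated as years were added, and coverage for the thinning slope fell to about 70%. A Gaussian random effect on the observation intercepts did much better. They concluded that replication must be accompanied by pooling.

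That conclusion concerns individual years, whose intercepts are incidental parameters (Neyman and Scott 1948). It leaves open whether the multi-year mean abundance can be learned from replication alone, and which part of the pooling assumption produces the gain. To our knowledge, neither question has been studied. The closest minimax result is that of Ali (2026) for two-cell Poisson mixtures, where a weighted mean proportion is estimable at the parametric rate and the unweighted one at no power rate. In capture-recapture, Link (2003) showed that population size depends critically on the assumed law of detection heterogeneity.

Our problem is also related to analytic continuation, whose errors follow power laws (Grabovsky and Hovsepyan 2018, Trefethen 2020). Brown and Grabovsky (2024) found an arcsine exponent for extrapolating completely monotone functions, and Polyanskiy and Wu (2019) used complex analysis to derive minimax rates in mixture models. Here the data contain more than one noisy analytic curve. Records from the same year share their intercepts, so pairs, triples and larger groups of records all carry information. A lower bound must control all of them.

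Here, we set up the model (Section 2) and determine what can be estimated without pooling (Section 3). We then separate the roles of normality and independence in partial pooling (Section 4).

## 2 Model

### 2.1 Spatio-temporal thinned Poisson point process

Let $D\subset\mathbb R^2$ be a bounded region of positive area. Given the intercepts, the observed patterns $\mathbf X_1,\dots,\mathbf X_T$ are independent, with $\mathbf X_t\sim PPP(\lambda_tp_t)$ and

$$\log\lambda_t(s)=\beta_{0,t}+\beta^\top x_t(s),\qquad \operatorname{logit}p_t(s)=\alpha_{0,t}+\alpha\,w_t(s).$$

As in the simulations and case study of Mottier et al. (2026), there is one thinning covariate. We write

$$B_t=e^{\beta_{0,t}},\qquad k_t=e^{-\alpha_{0,t}},\qquad u=e^{\alpha w},\qquad\text{so that}\qquad p_t=\frac{u}{u+k_t}.$$

Put $M_t(b)=\int_De^{b^\top x_t(s)}ds$. The expected population size in year $t$ is $\Lambda_t=B_tM_t(\beta)$. Our target is the **mean abundance**

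$$\bar\Lambda=\frac1T\sum_{t=1}^T\Lambda_t .$$

### 2.2 Covariates and parameter ranges

The covariates are known. We assume the following, uniformly in $t$.

**(A1)** The $x_t$ are bounded, $\beta$ lies in a known compact box, $\alpha\in[\alpha_-,\alpha_+]\subset(0,\infty)$, and $B_t\in[B_-,B_+]$ with $0<B_-<B_+<\infty$. The slope ranges may be single points.

**(A2)** For some $\ell\in(0,\infty]$, we have $-\ell\le w_t\le0$. For each compact interval $W\subset(-\ell,0)$ there is $c_W>0$ such that $\{s:w_t(s)\in E\}$ has area at least $c_W\operatorname{Leb}(E)$ for all Borel sets $E\subset W$.

**(A3)** Let $\tilde x_t=x_t-\mathbb E(x_t\mid w_t)$, for $s$ uniform on $D$. For some compact interval $W_0\subset(-\ell,0)$, the eigenvalues of $\int_{\{w_t\in W_0\}}\tilde x_t\tilde x_t^\top ds$ are bounded away from zero.

Thus effort varies continuously, and the ecological covariates are not functions of effort. An example is $D=(0,1)^2$ and $x_t(s)=s_1$, with $w_t(s)=-\ell s_2$ or, for $\ell=\infty$, $w_t(s)=\log s_2$. Under (A2), the **peak observation probability** of year $t$ is

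$$q_t=\frac1{1+k_t}.$$

### 2.3 Temporal structure of the intercepts

Fix $0<q_-<q_+\le1$. We compare five models.

| Model | Observation intercepts | Ecological intercepts |
|---|---|---|
| $\mathcal M_{\rm ind}$ | any fixed sequence with $q_t\in[q_-,q_+]$ | any fixed sequence |
| $\mathcal M_{\rm free}$ | i.i.d., unknown law, $q_t\in[q_-,q_+]$ | any fixed sequence |
| $\mathcal M_{\rm eff}$ | i.i.d. $\mathcal N(\mu,\sigma^2)$, with $(\mu,\sigma)$ unknown in a compact rectangle of $\mathbb R\times(0,\infty)$ | any fixed sequence |
| $\mathcal M_{\rm near}$ | i.i.d., density within a factor $1\pm\zeta$ of a known Gaussian density, for a fixed $\zeta>0$ | any fixed sequence |
| $\mathcal M_{\rm dep}$ | i.i.d. $\mathcal N(\mu,\sigma^2)$, with $\mu$ and $\sigma>0$ known | pairs $(\alpha_{0,t},\beta_{0,t})$ i.i.d., with any dependence |

The names $\mathcal M_{\rm ind}$ and $\mathcal M_{\rm eff}$ follow Mottier et al. (2026). We measure practical identifiability by the minimax risk

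$$\mathcal R_T(\mathcal M)=\inf_{\hat\Lambda}\ \sup\ \mathbb E(\hat\Lambda-\bar\Lambda)^2,$$

where the supremum runs over $\mathcal M$ and the slopes, subject to (A1).

The letters $c$ and $C$ denote positive constants that do not depend on $T$, $t$ or the unknown parameters. We write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. For a signed measure or a density $\nu$, its Stieltjes transform is

$$S_\nu(y)=\int\frac{\nu(dk)}{k+y}.$$

## 3 Estimation without pooling

### 3.1 Pairs of records eliminate both intercepts

Fix disjoint nondegenerate compact intervals $W_1<W_2<W_3$ in $(-\ell,0)$. Viewing $p_t$ as a function of $w$, define the weighted mean abundance

$$\Lambda^*=\frac{\sum_tv_t\Lambda_t}{\sum_tv_t},\qquad v_t=B_t\int_{W_1}p_t\,dw\int_{W_3}p_t\,dw .$$

Let $\eta_1=T^{-1}\sum_tq_t$ and $\eta_2=T^{-1}\sum_tq_t^2(1-q_t)$.

**Theorem 1.** *There are estimators such that, for every real sequence $(\alpha_{0,t})$,*

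$$\|\hat\beta-\beta\|_2\le\frac C{\eta_1\sqrt T},\qquad\|\hat\alpha-\alpha\|_2\le\frac C{\eta_1\eta_2\sqrt T}.$$

*Uniformly over sequences with $\eta_2$ bounded away from zero, we also have $\|\hat\Lambda^*-\Lambda^*\|_2=O(T^{-1/2})$.*

*Proof.* Each statistic $F(a,b)$ below is an average of $T$ independent terms that are smooth in the candidate slopes $(a,b)$. On a box slightly larger than the parameter range, each derivative of the $t$-th term is at most $C(1+N_t)^2$, where $N_t=\#\mathbf X_t$ is Poisson with bounded mean. Sobolev's inequality bounds a supremum by the $L^2$ norms of finitely many derivatives, so

$$\Big\|\sup_{a,b}|F-\mathbb EF|\Big\|_2\le CT^{-1/2}.\tag{1}$$

Moreover, $\mathbb EF$ is Lipschitz in $(a,b)$, with a uniform constant.

*Step 1: ecological slopes.* Let $\hat\beta$ minimize over the box the convex function

$$K(b)=\frac1T\sum_t\sum_{s\in\mathbf X_t}e^{-b^\top\tilde x_t(s)} .$$

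This combines the covariate centering of Robins et al. (1992) with the exponential criterion of Vuffray et al. (2016). Its expectation is

$$\bar K(b)=\frac1T\sum_t\int_De^{(\beta-b)^\top\tilde x_t}\,\big[B_te^{\beta^\top\mathbb E(x_t\mid w_t)}p_t\big]\,ds .$$

The bracket is a function of $w_t$, so $\nabla\bar K(\beta)=0$. Since $p_t\ge uq_t$, (A3) shows that the Hessian of $\bar K$ has eigenvalues at least $c\eta_1$. Optimality gives $\nabla K(\hat\beta)^\top(\hat\beta-\beta)\le0$. Hence $c\eta_1|\hat\beta-\beta|\le\sup|\nabla K-\nabla\bar K|$, and (1) gives the first bound.

*Step 2: thinning slope.* On $(-\ell,0)$, let $h_t$ be the density of Lebesgue measure with respect to the image of area under $w_t$, and set $h_t=0$ elsewhere. By (A2), $h_t\le1/c_W$ on each compact $W$. Define

$$\xi_{t,b}=\sum_{s\in\mathbf X_t}e^{-b^\top x_t(s)}h_t(w_t(s))\,\delta_{w_t(s)} .$$

At $b=\beta$, this random measure has mean density $\rho_t(w)=B_tp_t(w)$. Its restrictions to disjoint intervals are independent.

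Take $w_i\in W_i$ and write $\rho_i=\rho_t(w_i)$. The reciprocal $1/\rho_t(w)$ is affine in $e^{-\alpha w}$, as in three-point fitting of logistic curves (Pearl and Reed 1920). Therefore

$$r_\alpha\,\rho_1(\rho_3-\rho_2)=(\rho_2-\rho_1)\rho_3,\qquad r_a=\frac{e^{-aw_1}-e^{-aw_2}}{e^{-aw_2}-e^{-aw_3}}=\frac{\int_0^{w_2-w_1}e^{az}dz}{\int_0^{w_3-w_2}e^{-az}dz}.\tag{2}$$

This identity is quadratic in the intensity and holds for all values of both intercepts. It thus gives a differencing restriction in the sense of Bonhomme (2012) and Bonhomme et al. (2026). With $\xi_i=\xi_{t,b}(dw_i)$, put

$$\Psi(a,b)=\frac1T\sum_t\int_{W_1\times W_2\times W_3}\Big[r_a\,(\xi_1\,dw_2\,\xi_3-\xi_1\,\xi_2\,dw_3)-(dw_1\,\xi_2\,\xi_3-\xi_1\,dw_2\,\xi_3)\Big].$$

By (2),

$$\bar\Psi(a):=\mathbb E\Psi(a,\beta)=\frac1T\sum_t\int(r_a-r_\alpha)\,\rho_1(\rho_3-\rho_2)\,dw_1dw_2dw_3 .$$

The last expression in (2) shows that $\partial_ar_a\ge c$. With $u_i=e^{\alpha w_i}$, we also have

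$$\rho_1(\rho_3-\rho_2)=\frac{B_t^2\,k_t\,u_1(u_3-u_2)}{(u_1+k_t)(u_2+k_t)(u_3+k_t)}\ge c\,q_t^2(1-q_t).$$

Hence $|\bar\Psi(a)|\ge c\eta_2|a-\alpha|$.

Let $\hat\alpha$ minimize $|\Psi(a,\hat\beta)|$ on $[\alpha_-,\alpha_+]$. Since $\bar\Psi(\alpha)=0$,

$$|\bar\Psi(\hat\alpha)|\le2\sup_a|\Psi(a,\hat\beta)-\bar\Psi(a)|\le2\sup_{a,b}|\Psi-\mathbb E\Psi|+C|\hat\beta-\beta|.$$

The second bound follows from (1) and Step 1.

*Step 3: absolute scale.* Partial fractions give

$$p_t(w_1)\,p_t(w_3)=\frac{u_3\,p_t(w_1)-u_1\,p_t(w_3)}{u_3-u_1}.\tag{3}$$

Define

$$U(b)=\frac1T\sum_tM_t(b)\,\xi_{t,b}(W_1)\,\xi_{t,b}(W_3),\qquad V(a,b)=\frac1T\sum_t\int_{W_1\times W_3}\frac{e^{aw_3}\xi_1\,dw_3-e^{aw_1}dw_1\,\xi_3}{e^{aw_3}-e^{aw_1}}.$$

At the true slopes, their means are $\bar U=T^{-1}\sum_tv_t\Lambda_t$ and, by (3), $\bar V=T^{-1}\sum_tv_t\ge c\eta_2$. Let $\hat\Lambda^*$ be $U(\hat\beta)/V(\hat\alpha,\hat\beta)$, truncated to the known range of the $\Lambda_t$ (any value in that range if the denominator vanishes). Treating separately the event $|V(\hat\alpha,\hat\beta)-\bar V|\le\bar V/2$ and its complement, we obtain

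$$|\hat\Lambda^*-\Lambda^*|\le\frac C{\bar V}\Big(|U(\hat\beta)-\bar U|+|V(\hat\alpha,\hat\beta)-\bar V|\Big).$$

Since $\eta_1\ge\eta_2$, the result follows from (1) and the first two steps. ∎

The ratio $U/V$ has the form of a Lincoln–Petersen estimator, although no animal is marked. The role of the recapture probability is played by $p_t(w_1)p_t(w_3)$, which (3) expresses as a linear combination of single-capture probabilities.

Omitting $M_t(b)$ from $U$ gives an estimator of $\sum_tv_tB_t/\sum_tv_t$. So if the *ecological* intercept is constant and $\eta_2$ is bounded below, $\bar\Lambda$ is estimable at the parametric rate with no model for the observation intercepts.

### 3.2 Mean abundance is estimable at an explicit power rate

For intervals $I=[y_1,y_2]$ and $J=[y_3,y_4]$ with $y_1<y_2\le y_3<y_4$, let $Q(y)=\prod_{i=1}^4(y-y_i)$ and

$$\gamma(I,J)=\frac{\int_{-\infty}^{y_1}Q^{-1/2}\,dy}{\int_{-\infty}^{y_1}Q^{-1/2}\,dy+\int_{y_4}^{\infty}Q^{-1/2}\,dy}\in(0,1).\tag{4}$$

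This quantity is continuous in the endpoints, including at $y_2=y_3$.

**Theorem 2.** *Let $I=[1-1/q_-,\,1-1/q_+]$, $J=[e^{-\alpha_-\ell},1]$ and $\gamma=\gamma(I,J)$. Then*

$$\mathcal R_T(\mathcal M_{\rm ind})=T^{-\gamma+o(1)}\qquad\text{and}\qquad\mathcal R_T(\mathcal M_{\rm free})=T^{-\gamma+o(1)}.$$

*In particular, if $\ell=\infty$ and $q_+=1$, then*

$$\gamma=\frac2\pi\arcsin\sqrt{q_-}\,.\tag{5}$$

The two intervals arise from the curve $u\mapsto T^{-1}\sum_t\Lambda_t\,u/(u+k_t)$. It is observed on $J$, has its poles in $I$, and equals $\bar\Lambda$ at infinite effort.

The proof uses three lemmas. The first supplies both the weights of the estimator and the least favorable perturbation. It is proved in Appendix A.

**Lemma 1.** *Let $I$ and $J$ be as in (4) and disjoint, let $\gamma=\gamma(I,J)$, and let $0<\delta<\min(\gamma,1-\gamma)$. There is a smooth Jordan curve $\Gamma$, with $J$ inside and $I$ outside, such that the following hold for all large $T$.*

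*(a) Some real function $g$ on $J$ satisfies $\|g\|_\infty\le CT^{(1-\gamma)/2}$ and $|S_g(k)-1|\le CT^{(\delta-\gamma)/2}$ for all $k\in-I$.*

*(b) Some real function $\nu$ on $-I$ satisfies $\int\nu=1$, $\|\nu\|_\infty\le CT^{\gamma/2}$ and $\sup_\Gamma|S_\nu|\le CT^{(\gamma+\delta-1)/2}$.*

The second lemma shows that estimating the slopes costs nothing in the rate.

**Lemma 2.** *Fix a compact interval $J'\subset(e^{-\alpha_-\ell},1)$. For each bounded function $g$ supported on $J'$, there is a statistic $\hat\Lambda_g$ such that, under $\mathcal M_{\rm ind}$, $\mathcal M_{\rm eff}$ and $\mathcal M_{\rm dep}$,*

$$\Big\|\hat\Lambda_g-\frac1T\sum_t\Lambda_tS_g(k_t)\Big\|_2\le C\|g\|_\infty T^{-1/2}.$$

*Proof.* Assign each record to one of two samples by a fair coin. Given the intercepts, the samples are independent and follow the same model with $B_t/2$ in place of $B_t$. Compute $(\hat\alpha,\hat\beta)$ from the first sample and $\xi$ from the second, and set

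$$\hat\Lambda_g=\frac2T\sum_tM_t(\hat\beta)\int\hat\alpha\,g(e^{\hat\alpha w})\,\xi_{t,\hat\beta}(dw).$$

The integrand is supported in a fixed compact interval $W\subset(-\ell,0)$. Conditionally on the intercepts and the first sample, the variance is at most $C\|g\|_\infty^2/T$, and the mean is

$$\frac1T\sum_tB_tM_t(\hat\beta)\int_D\hat\alpha\,g(e^{\hat\alpha w_t})\,h_t(w_t)\,e^{(\beta-\hat\beta)^\top x_t}\frac{e^{\alpha w_t}}{e^{\alpha w_t}+k_t}\,ds .$$

Replace $\hat\beta$ by $\beta$, and replace $\alpha$ by $\hat\alpha$ in the fraction. The substitution $u=e^{\hat\alpha w}$ turns the result into $T^{-1}\sum_t\Lambda_tS_g(k_t)$. On $W$, the derivative of the fraction in $\alpha$ is at most $Cq_t(1-q_t)$ in absolute value. The replacements therefore cost at most

$$C\|g\|_\infty\big(|\hat\beta-\beta|+\eta_3|\hat\alpha-\alpha|\big),\qquad\eta_3=\frac1T\sum_tq_t(1-q_t).$$

Under $\mathcal M_{\rm ind}$, we have $\eta_1\ge q_-$ and $\eta_3\le\eta_2/q_-$, so Theorem 1 gives the claim. Under the Gaussian models, Chebyshev's inequality gives $\eta_1\ge\eta_2\ge c$ outside an event of probability $O(1/T)$. The slope errors are bounded on that event, and Theorem 1 applies off it. ∎

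The third lemma bounds the information in the complete point patterns. It is proved in Appendix B and uses only (A1) and $w_t\le0$.

**Lemma 3.** *Fix the slopes. Let $\Gamma$ be a fixed finite union of mutually exterior smooth Jordan curves, enclosing a compact set that contains all values $e^{\alpha w_t(s)}$. For each $T$, let $\nu$ be a signed measure of mass 1 with compact support in $(0,\infty)$, such that $-\operatorname{supp}\nu$ lies outside $\Gamma$. Let $G$ be a probability law on $(0,\infty)$ whose median is bounded in $T$, and let $\varepsilon>0$ satisfy*

$$2\varepsilon|\nu|\le G,\qquad T\varepsilon^2\to\infty,\qquad T\varepsilon^2\sup_\Gamma|S_\nu|^2\to0 .$$

*Then $\mathcal R_T(\mathcal M)\ge c\varepsilon^2$ for large $T$ in each of the following cases.*

*(i) $\mathcal M$ contains every i.i.d. law of the pairs $(k_t,B_t)$ with first marginal $G$.*

*(ii) $\varepsilon\le T^{-\delta}$ for some fixed $\delta>0$, and $\mathcal M$ allows every fixed sequence $(B_t)$ together with i.i.d. $k_t$ drawn from $G$ or from $(1-\varepsilon)G+\varepsilon\nu$.*

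*Proof of Theorem 2.* Conditioning on the intercepts gives $\mathcal R_T(\mathcal M_{\rm free})\le\mathcal R_T(\mathcal M_{\rm ind})$. It suffices to bound the second from above and the first from below.

*Upper bound.* Take a compact interval $J'$ in the interior of $J$, and put $\gamma'=\gamma(I,J')$. With $g$ from Lemma 1(a), Lemma 2 gives

$$\mathbb E(\hat\Lambda_g-\bar\Lambda)^2\le CT^{-\gamma'}+CT^{\delta-\gamma'} .$$

Let $\delta\to0$ and let $J'$ increase to $J$.

*Lower bound.* Fix $\alpha=\alpha_-$, so that all values of $u$ lie in $J$. Take a compact interval $I'$ in the interior of $I$, and put $\gamma'=\gamma(I',J)$. Let $G$ be uniform on $-I'$, let $\nu$ come from Lemma 1(b), and set $\varepsilon=T^{-\gamma'/2-\delta}$ with $\gamma'+2\delta<1$. Then

$$\varepsilon\|\nu\|_\infty\to0,\qquad T\varepsilon^2\to\infty,\qquad T\varepsilon^2\sup_\Gamma|S_\nu|^2\le CT^{-\delta}.$$

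Lemma 3(ii) gives $\mathcal R_T(\mathcal M_{\rm free})\ge cT^{-\gamma'-2\delta}$. Let $\delta\to0$ and let $I'$ increase to $I$.

*Formula (5).* Here $Q(y)=y^2(y+k)(y-1)$ with $k=1/q_--1$. The substitution $z=1/y$ gives

$$\gamma=\frac{\int_{-1/k}^0\{(1+kz)(1-z)\}^{-1/2}dz}{\int_{-1/k}^1\{(1+kz)(1-z)\}^{-1/2}dz}=\frac2\pi\arcsin\frac1{\sqrt{1+k}}.\qquad∎$$

The table below evaluates (5). Its last row is the factor by which $T$ must grow to halve an error of size $T^{-\gamma/2}$. At the parametric rate this factor is 4.

| $q_-$ | 0.50 | 0.25 | 0.10 | 0.05 |
|---|---|---|---|---|
| $\gamma$ | 1/2 | 1/3 | 0.205 | 0.144 |
| $4^{1/\gamma}$ | 16 | 64 | about 870 | about 16,000 |

### 3.3 Finitely many effort levels give no power rate

Four covariate values suffice for the identifiability result of Mottier et al. (2026). No finite number suffices for a power rate.

**Proposition 1.** *Assume (A1), and suppose that the $w_t$ take values in a fixed finite subset of $(-\infty,0]$. Then $\mathcal R_T(\mathcal M_{\rm free})$ and $\mathcal R_T(\mathcal M_{\rm ind})$ are both $T^{-o(1)}$.*

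*Proof.* The risks are bounded, so only a lower bound is needed. Fix the slopes, and let $u_1,\dots,u_r$ be the values of $u$. Put $d=rn$. Take equally spaced points $z_0<\dots<z_d$ spanning a fixed compact interval of admissible positive values of $k$, of length $\Delta$. Partial fractions define a measure $\nu$ of mass 1 on these points by

$$S_\nu(y)=\frac{\prod_{j=1}^r(y-u_j)^n}{\prod_{i=0}^d(y+z_i)}.$$

Since $\prod_{l\ne i}|z_l-z_i|=(\Delta/d)^d\,i!\,(d-i)!$, the total variation of $\nu$ is at most $C^dd^d/d!\le C_0^n$.

Let $\Gamma$ be the union of the circles of small radius $\varrho$ around the $u_j$. For a suitable $C_0>1$ that does not depend on $\varrho$, we also have $\sup_\Gamma|S_\nu|\le(C_0\varrho)^n$. Apply Lemma 3(ii) with $G$ proportional to $|\nu|$, $\varepsilon=C_0^{-n}/2$ and $n=\lceil\log T/\log(1/\varrho)\rceil$. The risk is at least $cT^{-2\log C_0/\log(1/\varrho)}$. Let $\varrho\to0$. ∎

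## 4 Gaussian pooling relies on both exact normality and independence

By Theorem 2, drawing the observation intercepts from a common law does not by itself improve the exponent. We now examine the Gaussian model and relax its two ingredients in turn.

**Theorem 3.** *As $T\to\infty$,*

$$\mathcal R_T(\mathcal M_{\rm eff})=O(1/T),\qquad\mathcal R_T(\mathcal M_{\rm near})=T^{-o(1)},$$

$$\mathcal R_T(\mathcal M_{\rm dep})=\exp\Big\{-\Big(\frac4{\sigma^2}+o(1)\Big)(\log\log T)^2\Big\}.$$

*Proof.* Fix a nondegenerate interval $J'=[u_1,u_2]\subset(e^{-\alpha_-\ell},1)$. Let $G_{\mu,\sigma}$ be the law of $k_t$ when $\alpha_{0,t}\sim\mathcal N(\mu,\sigma^2)$.

*Case 1: exact normality and independence.* The parameter $\theta=(\bar\Lambda,\mu,\sigma)$ lies in a compact box on which $\bar\Lambda>0$. For $z\in J'$, put

$$F_\theta(z)=\bar\Lambda\int_{u_1}^zS_{G_{\mu,\sigma}}(u)\,du,$$

and let $\hat F(z)$ be $\hat\Lambda_g$ for $g=\mathbf 1_{[u_1,z]}$. Lemma 2 and the independence of the $k_t$ give $\mathbb E\|\hat F-F_\theta\|^2_{L^2(J')}\le C/T$.

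A finite signed measure on $(0,\infty)$ is determined by its Stieltjes transform on $J'$, by analytic continuation and Stieltjes inversion. Hence $\theta\mapsto F_\theta$ is injective. Its differential is also injective. Indeed, the three partial derivatives of $\bar\Lambda$ times the Gaussian density equal that density times polynomials of degrees exactly 0, 1 and 2.

A continuously differentiable map on a compact box with these two properties satisfies $\|F_\theta-F_{\theta'}\|_{L^2(J')}\ge c|\theta-\theta'|$. The minimizer of $\|\hat F-F_\theta\|_{L^2(J')}$ therefore has mean squared error $O(1/T)$.

*Case 2: approximate normality.* Repeat the lower bound of Theorem 2 with $G=G_{\mu,\sigma}$, $I'=[-z,-1]$ and $J=[0,1]$, for a fixed $z>1$. The density of $G$ is bounded below on $[1,z]$, and $\varepsilon\|\nu\|_\infty\to0$. So the density of $(1-\varepsilon)G+\varepsilon\nu$ relative to $G$ tends to 1 uniformly, and this law is allowed in $\mathcal M_{\rm near}$ for large $T$. Thus

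$$\mathcal R_T(\mathcal M_{\rm near})\ge T^{-\gamma(I',J)-o(1)}.$$

As $z\to\infty$, the numerator of (4) is $O(1/z)$ and the denominator is at least $cz^{-1/2}$. Hence $\gamma(I',J)\to0$.

*Case 3: dependent intercepts, lower bound.* Let $n=\lceil\log_2T\rceil$, and let $\kappa$ be the kernel (7) of degree $n$ on $[1/(4n^2),1/4]$. Then $\|\kappa\|_\infty\le Cn^2$. Let $\nu$ be the image of $\kappa(A)\,dA$ under $k=1/A$, and let $\Gamma$ be the circle $|y|=2$. On $\Gamma$,

$$S_\nu(y)=\int\frac A{1+Ay}\,\kappa(A)\,dA=\sum_{j>n}(-y)^{j-1}\int A^j\kappa(A)\,dA,$$

so $|S_\nu(y)|\le2^{-n}\int|\kappa|$.

On $[1/(4n^2),1/4]$, the minimum of the log-normal density of $A=e^{\alpha_{0,t}}$ is $\exp\{-(2+o(1))(\log n)^2/\sigma^2\}$. Let $\varepsilon$ be this minimum divided by $2\|\kappa\|_\infty$. Then $2\varepsilon|\nu|\le G_{\mu,\sigma}$, $T\varepsilon^2\to\infty$ and $\varepsilon\sup_\Gamma|S_\nu|\le1/T$. Since $\log n\sim\log\log T$, Lemma 3(i) gives the stated lower bound.

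*Case 3, upper bound.* We use a Chebyshev construction, as in Wu and Yang (2019). For a large integer $n$, let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$, let $\tau=(\log n)^6/n^2$, and put

$$P(y)=\mathrm{Ch}_n\Big(\frac{1+\tau-2y}{1-\tau}\Big)\Big/\mathrm{Ch}_n\Big(\frac{1+\tau}{1-\tau}\Big)=1-\sum_{j=1}^nc_jy^j .$$

Then $|c_j|\le C^n$, $|P|\le1$ on $[0,1]$, and $|P|\le2e^{-2n\sqrt\tau}$ on $[\tau,1]$.

Let $\omega$ be the probability density on $J'$ proportional to $\{(u-u_1)(u_2-u)\}^n$, and set

$$g(u)=\sum_{j=1}^n\frac{c_j}{(j-1)!}\,\frac{d^{j-1}}{du^{j-1}}\big\{u^j\omega(u)\big\},\qquad u\in J'.$$

The polynomials $u^j\omega(u)$ are bounded by $C^n$ within complex distance 1 of $J'$. Cauchy's estimates give $\|g\|_\infty\le C_1^n$ for some $C_1>1$. Integrating by parts, with no boundary terms, we find

$$1-S_g(k)=\int_{J'}\omega(u)\,P\Big(\frac u{u+k}\Big)\,du .$$

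This is at most 1 in absolute value, and

$$\mathbb E|1-S_g(k_t)|\le2e^{-2(\log n)^3}+\Pr\{k_t>u_1(1/\tau-1)\}=\exp\{-(2+o(1))(\log n)^2/\sigma^2\}.$$

Take $n=\lfloor\log T/(4\log C_1)\rfloor$. The $\Lambda_t$ are bounded and the $k_t$ are i.i.d., so Lemma 2 yields

$$\|\hat\Lambda_g-\bar\Lambda\|_2\le CT^{-1/4}+C\,\mathbb E|1-S_g(k_1)|+CT^{-1/2}.$$

Squaring completes the proof. ∎

## 5 Discussion

Temporal replication alone carries information about absolute abundance, and the amount depends on the target. The slopes and a mean that favors abundant, well-observed years are estimable at the parametric rate. The unweighted mean is estimable at a power rate set by the range of observation probabilities. In the setting of (5), the exponent is close to $(2/\pi)\sqrt{q_-}$ for small $q_-$. This quantifies the difficulty at low observation probabilities described by Dorazio (2014) and Mottier et al. (2026).

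The lower bound has an ecological interpretation. A year without observers and a year without animals both produce an empty pattern. The model allows neither, but each can be imitated by a signed mixture of years that it does allow. The exponent $\gamma$ measures how large such an imitation can be before the data reveal it.

Gaussian pooling removes this ambiguity by fixing the shape of the random-effect law and assuming that it does not depend on abundance. The second assumption deserves attention for invasive species, where a growing population may itself attract observers. The weighted mean of Theorem 1 needs neither assumption.

These results have limits. They are asymptotic, and we have not determined the factors $T^{o(1)}$. For a small variance such as $\sigma=0.2$, the last rate in Theorem 3 describes series far longer than any real one. The theory is most relevant when the replicates are numerous, such as weeks or observer groups. Finally, all upper bounds take the logistic link as exact, and inference on absolute abundance is sensitive to that choice (Knape and Korner-Nievergelt 2015).

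## Appendix A: Proof of Lemma 1

We split powers of a conformal map into Cauchy integrals, as in the Faber rational functions of Ganelius (see Rubin et al. 2022).

### A.1 The conformal map

The Schwarz–Christoffel integral $\int^yQ^{-1/2}$ maps the upper half-plane conformally onto a rectangle, continuously up to the boundary. It sends $I$ and $J$ to opposite sides. Apply a similarity so that these two sides have length $\pi$, with $y_1\mapsto0$ and $y_4\mapsto\log R$ for some $R>1$. By (4), $\infty\mapsto\gamma\log R$.

Exponentiating and reflecting across the real axis gives a conformal bijection

$$\Phi:\ \Omega=(\mathbb C\cup\{\infty\})\setminus(I\cup J)\longrightarrow\{1<|z|<R\}.$$

It commutes with conjugation. Its boundary values have modulus 1 on $I$ and $R$ on $J$. At infinity, $\Phi(y)=R^\gamma+d_0/y+O(y^{-2})$, where $d_0$ is real and is nonzero by univalence.

For $0<\theta<\gamma$, the level set $\{|\Phi|=R^\theta\}$ is a smooth Jordan curve with $I$ inside and $J$ outside. For $\gamma<\theta<1$, it has $J$ inside and $I$ outside.

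Let $f$ be a real Laurent polynomial in $\Phi$. Applying Cauchy's formula and shrinking the contours onto the two intervals gives, on $\Omega$,

$$f=f(\infty)+f_I+f_J,\qquad f_E(y)=\frac1\pi\int_E\frac{\operatorname{Im}f(x+i0)}{x-y}\,dx .\tag{6}$$

Choose the integer $n$ with $R^n\le\sqrt T<R^{n+1}$.

### A.2 Part (a)

Take $f=\Phi^n$ and $g(u)=-\pi^{-1}R^{-n\gamma}\operatorname{Im}f(u+i0)$ on $J$. Then $\|g\|_\infty\le R^{n(1-\gamma)}$, and (6) gives

$$1-S_g(-y)=R^{-n\gamma}\{f(y)-f_I(y)\}.$$

On the curve $|\Phi|=R^\delta$, we have $|f|=R^{n\delta}$ and $|f_I|\le C$. The left side is holomorphic inside this curve, including on $I$. By the maximum principle, it is at most $CR^{n(\delta-\gamma)}$ in modulus on $I$.

### A.3 Part (b)

Take $f=\Phi^{-n}(\Phi-R^\gamma)$, which vanishes at infinity. On $-I$, put $\phi(k)=-\pi^{-1}\operatorname{Im}f(-k+i0)$. Then $|\phi|\le C$ and $S_\phi=f_I=f-f_J$. The density defining $f_J$ is $O(R^{-n})$, so

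$$\int\phi=\lim_{y\to\infty}yS_\phi(y)=d_0R^{-n\gamma}+O(R^{-n}).$$

On $\Gamma=\{|\Phi|=R^{1-\delta}\}$, we have $|S_\phi|\le|f|+|f_J|\le CR^{-n(1-\delta)}$. Since $\gamma<1$, the function $\nu=\phi/\int\phi$ has the required properties for large $T$. ∎

## Appendix B: Proof of Lemma 3

### B.1 The likelihood of one year

Fix a year, and let $m(ds)=e^{\beta^\top x_t(s)}u(s)\,ds$, a measure of bounded mass. With respect to $PPP(m)$, a pattern $\mathbf X$ with $N$ points has density

$$L(k,B)=\exp\Big\{m(D)-B\int_D\frac{m(ds)}{u(s)+k}\Big\}\prod_{s\in\mathbf X}\frac B{u(s)+k}.$$

The process that is always empty has density $L_\emptyset=e^{m(D)}\mathbf 1_{\{N=0\}}$.

For every $k>0$, the integral $A_k=\int_Dm(ds)/(u+k)$ is at most $M_t(\beta)\le C$. Since $u\le1$, it follows that $L(k,B)\ge c^{N+1}$ when $k$ is bounded above and $B\in[B_-,B_+]$. Every mixture of these densities with $k$-marginal $G$ is therefore at least $c^{N+1}$.

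### B.2 Imitating a year without animals

For $0<a<b$, let $\pi_j$ be the orthonormal Legendre polynomials on $[a,b]$, and put $\kappa=\sum_{j\le d}\pi_j(0)\pi_j$ on that interval. Then

$$\int\kappa=1,\qquad\int y^j\kappa(y)\,dy=0\quad(1\le j\le d),\qquad\|\kappa\|_\infty\le\frac{(d+1)^2}{b-a}\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^d.\tag{7}$$

The identities are the reproducing property. The bound holds because the standard Legendre polynomial of degree $j$ is at most 1 in modulus on $[-1,1]$, and at most $(|x|+\sqrt{x^2-1})^j$ at other real points.

Expand $L(k,B)$ in powers of $B$. The constant term is $L_\emptyset$. The coefficient of $B^j$ has $L^1$ norm

$$\sum_{N\le j}\frac{A_k^N}{N!}\frac{A_k^{j-N}}{(j-N)!}=\frac{(2A_k)^j}{j!}.$$

Take $[a,b]=[B_-,B_+]$ and $d=\lceil2\log T/\log\log T\rceil$. Then $\|\kappa\|_\infty\le C^d=T^{o(1)}$ and, uniformly in $k>0$,

$$\Big\|\int L(k,B)\kappa(B)\,dB-L_\emptyset\Big\|_{L^1}\le C^d\sum_{j>d}\frac{C^j}{j!}=T^{-2+o(1)}.\tag{8}$$

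This is the usual moment-matching argument for Poisson mixtures (Wu and Yang 2019).

### B.3 Imitating a year without observers

For a fixed pattern, $y\mapsto L(-y,B)$ is holomorphic on and outside $\Gamma$, and tends to $L_\emptyset$ at infinity. On $\Gamma$ we have $|u(s)-y|\ge c$, so $|L(-y,B)|\le C^{N+1}$. Cauchy's formula for the exterior of $\Gamma$ gives

$$L(k,B)-L_\emptyset=-\frac1{2\pi i}\oint_\Gamma\frac{L(-y,B)}{y+k}\,dy,\qquad k\in\operatorname{supp}\nu .$$

Integrating against $\nu$, we obtain

$$\Big|\int L(k,B)\,\nu(dk)-L_\emptyset\Big|\le C^{N+1}\sup_\Gamma|S_\nu|.\tag{9}$$

A single Stieltjes transform thus controls the contribution of groups of records of every size.

### B.4 Comparing two priors

Suppose that, for each year, two probability densities differ by at most $C^{N+1}\varepsilon\sup_\Gamma|S_\nu|$, and that one of them is at least $c^{N+1}$. Under $PPP(m)$, $N$ has bounded exponential moments of every order. The $\chi^2$ divergence is therefore $O(\varepsilon^2\sup_\Gamma|S_\nu|^2)=o(1/T)$. By additivity of the Kullback–Leibler divergence and Pinsker's inequality, the two $T$-year laws are at total variation distance $o(1)$. We call this the *comparison bound*.

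In each case we draw the pairs $(k_t,B_t)$ independently from one of two priors.

*Case (i).* We use a swap similar to that of Ali (2026):

$$\Pi_\pm=\tfrac12(G\pm\varepsilon\nu)\otimes\delta_{B_+}+\tfrac12(G\mp\varepsilon\nu)\otimes\delta_{B_-}.$$

Both are probability laws with first marginal $G$. Their means of $B$ differ by $\varepsilon(B_+-B_-)$. Their mixture densities differ by $\varepsilon\int\{L(k,B_+)-L(k,B_-)\}\,\nu(dk)$. By (9), the comparison bound applies.

*Case (ii).* Let $H$ be uniform on $[B_-,B_+]$, let $\kappa$ be as in (8), and put

$$\Pi_+=\{(1-\varepsilon)G+\varepsilon\nu\}\otimes H,\qquad\Pi_-=G\otimes\{(1-\varepsilon)H+\varepsilon\kappa\}.$$

These are probability laws for large $T$, because $2\varepsilon|\nu|\le G$ and $\varepsilon\|\kappa\|_\infty\to0$. Their means of $B$ differ by $\varepsilon(B_-+B_+)/2$.

We compare both mixtures with the density $(1-\varepsilon)\iint L\,dG\,dH+\varepsilon L_\emptyset$. For $\Pi_+$, we use (9) and the comparison bound. For $\Pi_-$, (8) bounds the total variation distance over $T$ years by $T^{-1+o(1)}$.

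*Conclusion.* In both cases, the two laws of the data are at total variation distance $o(1)$. The prior means $\theta_\pm$ of $\bar\Lambda$ differ by at least $c\varepsilon$. Every estimator therefore satisfies

$$\mathbb E_+(\hat\Lambda-\theta_+)^2+\mathbb E_-(\hat\Lambda-\theta_-)^2\ge\tfrac12(\theta_+-\theta_-)^2(1-o(1))\ge c\varepsilon^2 .$$

Under either prior, $\bar\Lambda$ has variance $O(1/T)=o(\varepsilon^2)$. By the triangle inequality, one of the two Bayes risks for $\bar\Lambda$ is at least $c\varepsilon^2$. Each Bayes risk is at most the maximal risk over $\mathcal M$. ∎
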